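# How Much Implicit Conditioning Is There? The Exact Optimal Rate of Stochastic Gradient Methods on Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

On high-dimensional least squares, the advantage of stochastic gradient descent (SGD) over full-batch methods has been traced to a better condition number and measured by an implicit-conditioning ratio. That ratio sets one stochastic algorithm, analyzed on quasi-random data, against an optimal full-batch one. We ask how much conditioning sampling can supply on a given data set when the momentum, batch sizes and sampling probabilities are all chosen optimally. For interpolating problems and preset coefficients we find the answer, including its constant. It depends only on the spectrum of the Hessian and is the value of an extremal problem for nonnegative subharmonic functions. The lower bound holds for every data matrix and every accuracy, with no error term. Charging a price per iteration yields the exact trade-off between samples and serial steps, which has the classical Green function rate at one end. For isotropic Gaussian data we solve the extremal problem in closed form. The best stochastic method then needs fewer epochs than full-batch momentum precisely when there are more samples than features.

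## 1 Introduction

Paquette, Paquette, Adlam and Pennington [1] showed that on high-dimensional quadratics the benefit of SGD is computational. They describe its loss by a Volterra equation, read off the convergence rate from the Malthusian exponent of that equation, and compare this rate with that of momentum gradient descent (M-GD). The comparison is their implicit-conditioning ratio (ICR).

The two sides of this ratio are understood to different degrees. On the full-batch side, the best rate of any polynomial iteration is known exactly: it is given by the Green function of the limiting spectrum [2], and M-GD attains it when the spectrum fills an interval [3]. On the stochastic side, the Malthusian exponent describes a single algorithm. Its derivation also requires quasi-random singular vectors, whereas the noise of SGD generally depends on how the Hessian is split into samples. It is therefore unclear whether the best stochastic rate is a function of the spectrum at all.

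Accelerated methods improve the dependence on the averaged condition number [4, 5, 6]. Rates or lower bounds for a given spectrum are known for particular families of momentum methods [7, 8], and Morwani et al. [9] recently bounded the trade-off between samples and serial steps for two such families on Gaussian data, up to constants. These results do not identify the best rate over all methods.

In this work we identify it. The result is a stochastic counterpart of the Green function formula, and it requires no randomness or delocalization of the data.

### 1.1 Contributions

For interpolating least squares, we:

1. Prove a nonasymptotic lower bound for every data matrix, covering arbitrary memory, time-varying coefficients, batch-size schedules and importance sampling (Theorem 1(i));
2. Show that its constant is asymptotically attained on every data matrix, so that the optimal trade-off between samples and steps is a spectral invariant (Theorem 1(ii));
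3. Show that in the quasi-random high-dimensional limit, ordinary uniform mini-batches reach the same optimum (Theorem 2);
4. Compute the whole trade-off, and the resulting exact version of the ICR, for Gaussian data (Theorem 3).

## 2 Preliminaries and background

**Problem setting.** Let $A\in\mathbb R^{n\times d}$ have nonzero rows $a_i$, let $b$ lie in the range of $A$, and put
$$\mathcal L(x)=\tfrac12\|Ax-b\|^2=\sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12(a_i\cdot x-b_i)^2 .$$
We write $G=AA^T$, $\mu$ for its empirical spectral distribution, and $E$ for its set of nonzero eigenvalues. These are also the nonzero eigenvalues of $\nabla^2\mathcal L$.

**Methods and their cost.** A *method* with $K$ steps consists of real coefficients $h_{kl}$, $0\le l<k\le K$, and sampling intensities $\zeta_{l,i}>0$. Its iterates are
$$x_k=x_0-\sum_{l<k}h_{kl}\,g_l,\qquad g_l=\sum_{i=1}^n\frac{N_{l,i}}{\zeta_{l,i}}\nabla f_i(x_l),\tag{1}$$
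where the counts $N_{l,i}\sim\operatorname{Poisson}(\zeta_{l,i})$ are independent. The coefficients and intensities are fixed in advance and may depend on $A$ in any way. The form (1) covers the updates of SGD, heavy ball, Nesterov momentum, multiple momentum buffers, averaging and restarts, under any schedule.

The *accuracy* of a method is the supremum of $\mathbb E\mathcal L(x_K)/\mathcal L(x_0)$ over $x_0$ with $\mathcal L(x_0)>0$. Given a price $\alpha\ge0$ per step, its *cost* is
$$\underbrace{\frac1n\sum_{l<K}\sum_{i=1}^n\zeta_{l,i}}_{\text{expected epochs}}\;+\;\alpha K .$$
Let $\mathcal C_\alpha(A,\epsilon)$ be the infimum of the cost over methods of accuracy at most $\epsilon$. The work of finding the coefficients and intensities is not charged.

**A Volterra system for arbitrary data.** Let $V=(h_{kl})_{0\le k,l\le K}$, a strictly lower triangular matrix, and define
$$P(w)=(I+wV)^{-1}\mathbf 1,\qquad T(w)=wV(I+wV)^{-1}.$$
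The entries $P_k$ and $T_{kl}$ are real polynomials with $P_0=1$, $P_k(0)=1$ and $T_{kl}(0)=0$. The resolvent identity gives
$$\sum_{l<k}T_{kl}(\lambda)P_l=D_\lambda P_k,\qquad\text{where}\quad (D_\lambda f)(w)=\frac{\lambda}{\lambda-w}\bigl(f(w)-f(\lambda)\bigr).\tag{2}$$

**Lemma 1.** *Define weights backward in time by*
$$c_{K,i}=1,\qquad c_{l,j}=\frac1{\zeta_{l,j}}\sum_{k>l}\sum_i c_{k,i}\,[T_{kl}(G)]_{ij}^2,\tag{3}$$
*and let $C_k=\operatorname{diag}(c_{k,1},\dots,c_{k,n})$. The residuals $r_k=Ax_k-b$ satisfy*
$$\mathbb E\|r_K\|^2=\sum_{k=0}^K r_0^TP_k(G)\,C_k\,P_k(G)\,r_0 .$$

*Proof.* We have $Ag_l=G(r_l+\xi_l)$ with $\xi_{l,j}=(N_{l,j}/\zeta_{l,j}-1)r_{l,j}$. Solving (1) gives $r_k=P_k(G)r_0-\sum_{l<k}T_{kl}(G)\xi_l$. The $\xi_{l,j}$ are centered and uncorrelated, so $\psi_{k,i}=\mathbb E r_{k,i}^2$ obeys
$$\psi_{k,i}=(P_k(G)r_0)_i^2+\sum_{l<k}\sum_j [T_{kl}(G)]_{ij}^2\,\frac{\psi_{l,j}}{\zeta_{l,j}}.\tag{4}$$
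Multiply by $c_{k,i}$ and sum over $k$ and $i$. By (3), the terms containing $\psi_{l,j}$ with $l<K$ cancel. ∎

The closest earlier viewpoint is that of Yarotsky [11], building on [10]. He identifies stationary methods with contours in the complex plane and, under a spectral closure of the noise, writes their total noise as a contour integral of the function $\Phi$ defined below. He uses this to improve power-law exponents. We show that an integral of the same kind bounds the cost of every method on every data set, and that minimizing it gives the true optimum.

Several other ingredients have precedents. Diagonal rescaling of a second-moment system is standard in mean-square control theory [12], and orthogonal polynomials underlie average-case optimal full-batch methods [13]. Défossez and Bach [14] showed that under optimal importance sampling the largest stable step of SGD depends only on the trace. Liu [15] obtains a spectral optimum for a different sampled iteration, repeated multiplication by unbiased low-rank approximations of a matrix.

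**Assumptions.** To treat finite and limiting spectra together, we use the following condition.

**Assumption 1.** The probability measure $\mu$ is supported on $\{0\}\cup E$, where $E\subset(0,\infty)$ is compact and nonempty. For some $c>0$, we have $\mu([x-s,x+s])\ge cs^2$ for all $x\in E$ and all small $s>0$.

The spectral distribution of every finite data matrix satisfies this. So does a density that is continuous and positive inside finitely many intervals and has square-root edges.

## 3 Main results

We write $dA$ for area measure on $\mathbb C$. The *degree* of a nonnegative subharmonic function is $\deg u=\limsup_{w\to\infty}u(w)/\log|w|\in[0,\infty]$.

> **Implicit condition number.** For $w\in\mathbb C\setminus E$, let
> $$\Phi(w)=\int_E\frac{\lambda^2}{|w-\lambda|^2}\,\mu(d\lambda),\qquad \rho(w)=\frac{\Delta\Phi(w)}{4\pi}=\frac1\pi\int_E\frac{\lambda^2}{|w-\lambda|^4}\,\mu(d\lambda).$$
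> With the convention $0\cdot\infty=0$, define
> $$J_\alpha(u)=\int_{\mathbb C}u\rho\,dA+\frac\alpha2\deg u,$$
> $$\kappa_\alpha(\mu)=\inf\bigl\{J_\alpha(u):\ u\ge0\text{ subharmonic on }\mathbb C,\ u(0)=1\bigr\}.\tag{5}$$

**Theorem 1 (Exact optimal rate).** *For every $A$ with nonzero rows and every $\alpha\ge0$:*

*(i) For all $\epsilon\in(0,1)$, $\ \mathcal C_\alpha(A,\epsilon)\ge\kappa_\alpha(\mu)\log(1/\epsilon)$.*

*(ii) As $\epsilon\to0$, $\ \mathcal C_\alpha(A,\epsilon)/\log(1/\epsilon)\to\kappa_\alpha(\mu)$.*

Thus the best exponential rate per epoch is $1/\kappa_0$. Two data sets with the same $\mu$ have the same optimum, however different their row norms, leverage scores and singular vectors. Concatenating methods shows that the achievable pairs (epochs, steps) per unit of $\log(1/\epsilon)$ asymptotically form a convex region. Varying $\alpha$ gives its supporting lines.

The Malthusian exponent of [1] corresponds to one family of test functions in (5). For SGD with a stable learning rate $\gamma$, it is the solution $\lambda_*\in(0,2\gamma\min E)$ of
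$$\gamma^2\int_E\frac{\lambda^2}{2\gamma\lambda-\lambda_*}\,\mu(d\lambda)=1 .$$
Take $s=\lambda_*/(2\gamma)$ and $u_s(w)=(1-\operatorname{Re}w/s)_+$. Integrating first along vertical lines gives
$$J_0(u_s)=\frac1{4s}\int_E\frac{\lambda^2}{\lambda-s}\,\mu(d\lambda)=\frac1{\lambda_*}.$$
Tuning the learning rate therefore optimizes (5) over half-plane functions. Memory and batch-size schedules make all other subharmonic functions available.

### 3.1 High dimensions and uniform mini-batches

The optimal methods of Theorem 1 generally use importance sampling. Quasi-randomness makes this unnecessary.

Call a *fixed scheme* a choice of coefficients $h_{kl}$ and batch fractions $\zeta_0,\dots,\zeta_{K-1}>0$, all independent of $n$. At step $l$ it draws exactly $B_l=\lceil\zeta_ln\rceil$ indices uniformly with replacement, and $g_l$ is $n/B_l$ times the sum of their gradients. Let $\epsilon_\infty$ be the upper limit of its accuracy as $n\to\infty$.

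**Theorem 2 (High-dimensional limit).** *Suppose the spectral distributions $\mu_n$ of $G_n$ converge weakly to a measure $\mu$ satisfying Assumption 1, and the largest distance from a nonzero eigenvalue to $E$ tends to $0$. Then $\kappa_\alpha(\mu_n)\to\kappa_\alpha(\mu)$, and every fixed scheme satisfies*
$$\sum_l\zeta_l+\alpha K\ge\kappa_\alpha(\mu)\log(1/\epsilon_\infty).$$
*Suppose also that*
$$\max_i\Bigl|(G_n^k)_{ii}-\tfrac1n\operatorname{tr}G_n^k\Bigr|\to0\qquad\text{for each }k\ge1.\tag{6}$$
*Then for every $\kappa'>\kappa_\alpha(\mu)$, some fixed scheme satisfies $0<\sum_l\zeta_l+\alpha K\le\kappa'\log(1/\epsilon_\infty)$.*

By Cauchy's integral formula, (6) follows from the diagonal resolvent condition among the quasi-random assumptions of [1]. Restarting the scheme gives a rate arbitrarily close to optimal, with a number of stored vectors that depends on neither the dimension nor the target accuracy.

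### 3.2 The implicit-conditioning ratio revisited

Full-batch optimization is the other end of the trade-off. Suppose $E$ is an interval with condition number $\kappa=\max E/\min E>1$. Its Green function with pole at infinity satisfies $g_E(0)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, and we show in Appendix D that
$$\lim_{\alpha\to\infty}\frac{\kappa_\alpha(\mu)}{\alpha}=\frac1{2g_E(0)}.\tag{7}$$
This is the number of epochs per unit of $\log(1/\epsilon)$ used by tuned M-GD. With both sides optimized, the ratio of stochastic to full-batch epochs is therefore
$$\operatorname{ICR}_*=2g_E(0)\,\kappa_0(\mu).$$

**Theorem 3 (Gaussian data).** *Let $A$ have iid $N(0,1/d)$ entries, with $n/d\to\beta\in(0,\infty)\setminus\{1\}$. Almost surely all hypotheses of Theorem 2 hold, and*
$$\kappa_\alpha(\mu)=\inf_{\zeta>0}\frac{\zeta+\alpha}{\bigl|\log\frac{1+\beta\zeta}{1+\zeta}\bigr|},\qquad \kappa_0(\mu)=\frac1{|1-\beta|},\qquad \operatorname{ICR}_*=\frac{\log\beta}{\beta-1}.$$

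In other words, at average batch size $B=\zeta n$ the optimal contraction of the loss per step is, in the limit,
$$\frac{1+B/\max(n,d)}{1+B/\min(n,d)}.$$
For these data the ICR of [1] equals $1/|1-\beta|$, which diverges at the interpolation threshold. The optimized ratio passes continuously through $1$ there. Sampling with replacement wins when $\beta>1$ and loses when $\beta<1$.

Gaps in the spectrum matter as well. Let $E=\{1,\kappa\}$ with $\kappa\ge4$, and let $Q(w)=2(1-w)(1-w/\kappa)^k$ with $k=\lceil\log_2 4\kappa\rceil$. Then $\log^+|Q|$ vanishes on the discs $|w-\lambda|\le\lambda/2$, $\lambda\in E$, and is at most $\log(2+2|w|)+k|w|/\kappa$. Hence $\kappa_0=O(\log\kappa)$. When each eigenvalue has mass $1/2$, the bound of [6] is of order $\sqrt\kappa$ epochs, up to logarithms. Gains from separated scales were studied in [16].

## 4 Conclusion

The conditioning that sampling can supply on an interpolating least squares problem is measured exactly by (5). The Malthusian exponent of SGD is the value of this problem at a particular test function, and the rate of M-GD is its limit when steps are expensive.

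The results concern preset scalar coefficients and unbiased sampling. They do not cover preconditioning, per-sample gradient tables, or sampling that adapts to the residuals. At finite $n$ the lower bound uses independent counts; for batches of fixed size we prove it only for the fixed schemes of Theorem 2. The corresponding optimum without interpolation, where speed must be traded against a limiting excess risk, remains open.

---

# Supplementary material

There are four appendices.

1. Appendix A proves the lower bound, Theorem 1(i).
2. Appendix B reduces the extremal problem (5) to polynomials.
3. Appendix C turns a polynomial into a method and proves Theorem 1(ii).
4. Appendix D proves Theorem 2, Eq. (7) and Theorem 3.

Two facts are used repeatedly. First, the maximum principle gives, for nonnegative subharmonic $u$ of finite degree,
$$u(w)\le\max_{|z|\le1}u(z)+(\deg u)\log^+|w|.\tag{8}$$
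Second, if $Q$ is a polynomial of degree $m\ge1$ with $|Q|<1$ on $E$, then
$$J_\alpha(\log^+|Q|^2)=\frac1{2\pi}\int_0^{2\pi}\sum_{w:\,Q(w)=e^{i\theta}}\Phi(w)\,d\theta+\alpha m .\tag{9}$$
Indeed, Jensen's formula writes $\log^+|Q|^2$ as the average over $\theta$ of $\log|Q-e^{i\theta}|^2$. Its Laplacian is thus $4\pi$ times the averaged counting measure of the roots. Green's formula moves the Laplacian onto $\Phi$, because $\log^+|Q|^2$ vanishes near $E$ and the boundary terms on $|w|=R$ are $O(R^{-2}\log R)$. In particular, $\kappa_\alpha$ is finite.

## A The lower bound

We attach to each method a matrix whose eigenvalues are determined by $P_K$ and $\mu$, and whose weighted Frobenius norm is controlled by the number of samples.

*Proof of Theorem 1(i).*

*Step 1. Reductions.* The accuracy is continuous in the coefficients, and the cost does not depend on them. After increasing $\epsilon$ by an arbitrarily small amount, we may assume that all $h_{l+1,l}\ne0$ and that the accuracy is strictly below $\epsilon$. Then $Q=P_K$ has degree $K$. Since $T_{l+1,l}(G)=h_{l+1,l}G$ has nonzero diagonal entries, all weights in (3) are positive.

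The initial residual can be any vector in the range of $G$. By Lemma 1, $Q^2<\epsilon$ on $E$, and
$$\sum_{k<K}\|C_k^{1/2}P_k(G)v\|^2\le v^T\bigl(\epsilon I-Q(G)^2\bigr)v\qquad\text{for }v\in\operatorname{range}G.\tag{10}$$

*Step 2. A matrix with known eigenvalues.* For complex $y$ with $|y|=\sqrt\epsilon$ and $\lambda\in E\cup\{0\}$, define the $K\times K$ matrix
$$S_y(\lambda)_{kl}=T_{kl}(\lambda)+\frac{P_k(\lambda)\,T_{Kl}(\lambda)}{y-Q(\lambda)},\qquad 0\le k,l<K.$$
If $Q(w)=y$, then (2) gives
$$\sum_{l<K}S_y(\lambda)_{kl}P_l(w)=\frac{\lambda}{\lambda-w}\bigl(P_k(w)-P_k(\lambda)\bigr)+\frac{\lambda}{\lambda-w}P_k(\lambda)=\frac{\lambda}{\lambda-w}P_k(w).$$
The vector $(P_k(w))_{k<K}$ is nonzero because $P_0=1$. For all but finitely many $y$, the equation $Q(w)=y$ has $K$ distinct roots. For $\lambda\in E$, the numbers $\lambda/(\lambda-w)$ are then all the eigenvalues of $S_y(\lambda)$. Also $S_y(0)=0$.

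Let $\mathbf S_y$ be the $Kn\times Kn$ matrix with blocks $C_k^{1/2}S_y(G)_{kl}C_l^{-1/2}$. It is similar to the direct sum of the $S_y(\lambda)$ over the eigenvalues of $G$. Schur's inequality bounds the sum of the squared moduli of the eigenvalues of a matrix by its squared Frobenius norm. Hence
$$n\sum_{Q(w)=y}\Phi(w)\le\|\mathbf S_y\|_F^2 .\tag{11}$$

*Step 3. Averaging the norm.* On $E$, expand $(y-Q)^{-1}=\sum_{q\ge0}y^{-q-1}Q^q$. The vectors $v_{l,j}=T_{Kl}(G)e_j$ lie in the range of $G$, since $T_{Kl}(0)=0$. By Parseval's identity, the average of $\|\mathbf S_y\|_F^2$ over $|y|=\sqrt\epsilon$ equals
$$\sum_{l<K}\sum_j\frac1{c_{l,j}}\Biggl[\sum_{k<K}\sum_i c_{k,i}[T_{kl}(G)]_{ij}^2+\sum_{q\ge0}\epsilon^{-q-1}\sum_{k<K}\bigl\|C_k^{1/2}P_k(G)Q(G)^qv_{l,j}\bigr\|^2\Biggr].$$
By (10), the sum over $q$ is at most the telescoping series
$$\sum_{q\ge0}\Bigl(\epsilon^{-q}\|Q(G)^qv_{l,j}\|^2-\epsilon^{-q-1}\|Q(G)^{q+1}v_{l,j}\|^2\Bigr)=\|v_{l,j}\|^2.$$
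This is exactly the term $k=K$ of the sum in (3). The bracket is therefore at most $c_{l,j}\zeta_{l,j}$, and the average of $\|\mathbf S_y\|_F^2$ is at most $\sum_{l,j}\zeta_{l,j}$.

*Step 4. Conclusion.* Average (11) over $y$ and apply (9) to $Q/\sqrt\epsilon$. We obtain
$$\frac1n\sum_{l,j}\zeta_{l,j}+\alpha K\ \ge\ J_\alpha\Bigl(\log^+\frac{|Q|^2}{\epsilon}\Bigr).$$
The function on the right is nonnegative and subharmonic, and equals $\log(1/\epsilon)$ at the origin. By homogeneity of $J_\alpha$, the right side is at least $\kappa_\alpha\log(1/\epsilon)$. ∎

## B Reduction to polynomials

**Lemma 2.** *Under Assumption 1, for every $\kappa'>\kappa_\alpha(\mu)$ there is a real polynomial $Q$ such that $\max_E|Q|<1<|Q(0)|$, the derivative $Q'$ has no zeros on $\{|Q|=1\}$, and*
$$J_\alpha(\log^+|Q|^2)<\kappa'\log|Q(0)|^2 .$$

*Proof.* Start with a nonnegative subharmonic $u$ satisfying $J_\alpha(u)<\kappa'u(0)$. Each modification below preserves this strict inequality.

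*Step 1. Vanishing near $E$.* Let $x\in E$. Assumption 1 gives $\rho(w)\ge c'|w-x|^{-2}$ near $x$, and every circular mean of $u$ about $x$ is at least $u(x)$. Since $\int u\rho\,dA<\infty$, it follows that $u(x)=0$. Replace $u$ by $(u-\eta)_+$ with $\eta>0$ small. By upper semicontinuity, the new function vanishes on a neighborhood of $E$.

*Step 2. Finite degree.* This is automatic when $\alpha>0$, so let $\alpha=0$. Put $v=1/w$ and $f(v)=u(1/v)$. The measure $\rho\,dA$ becomes $\tilde\rho(v)\,dA(v)$, where
$$\tilde\rho(v)=\frac1\pi\int_E\frac{\lambda^2}{|1-\lambda v|^4}\,\mu(d\lambda).$$
This density is positive and continuous near $0$, so $f$ is locally integrable there.

Let $f_\eta=f*\chi_\eta$, where $\chi_\eta$ is a standard mollifier supported in $|v|\le\eta$. Then
$$f_\eta(1/w)=\int u\Bigl(\frac{w}{1-tw}\Bigr)\chi_\eta(t)\,dA(t).$$
This is subharmonic on $|w|<1/\eta$, equals $u(0)$ at $w=0$, and vanishes near $E$ for small $\eta$. Outside any neighborhood of $1/E$, the ratio $\tilde\rho(v+t)/\tilde\rho(v)$ tends to $1$ uniformly as $t\to0$. Hence $\int f_\eta\tilde\rho\,dA\to\int f\tilde\rho\,dA$.

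On $|v|\le\eta$ we have
$$|\Delta f_\eta|\le L_\eta:=C\eta^{-4}\int_{|v|<2\eta}f\,dA=o(\eta^{-4}).$$
Add to $f_\eta$ the function
$$\tfrac14L_\eta\eta^2\,(s-1-\log s)\,\mathbf 1_{\{s\le1\}},\qquad s=|v|^2/\eta^2 .$$
It is nonnegative and $C^1$ away from $0$, its Laplacian is $L_\eta$ on the punctured disc, and its integral is $O(L_\eta\eta^4)=o(1)$. As a function of $w$, the sum is subharmonic on $\mathbb C$ and has finite degree. For small $\eta$ we take it as the new $u$.

*Step 3. Smoothing.* Choose $a$ slightly larger than $\deg u$, and replace $u$ by $\max(u,\,a\log|w/R|)$ with $R$ large. The integral increases by at most $a\int\log^+|w/R|\,\rho\,dA=o(1)$. Next convolve with a radial mollifier of small radius. This does not lower $u(0)$, and the integral converges as the radius tends to $0$, by dominated convergence.

Now $u$ is smooth, vanishes near $E$, and equals $a\log|w/R|$ near infinity. By Liouville's theorem,
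$$u(w)=c+a\int\log|w-z|\,\nu(dz),$$
where $c$ is a constant and $\nu$ is a probability measure with a smooth density and compact support disjoint from $E$.

*Step 4. Discretization.* Draw $z_1,z_2,\dots$ independently from $\nu$, and set $u_k=c+\frac ak\sum_{j\le k}\log|w-z_j|$. Fix a compact neighborhood $U\subset\mathbb C$ of $E$ inside the interior of $\{u=0\}$. By the law of large numbers and equicontinuity, almost surely $u_k(0)\to u(0)$ and $u_k\to0$ uniformly on $U$. The variance of $\log|w-z_1|$ is bounded uniformly in $w$, and $\rho$ is integrable off $U$. Therefore
$$\mathbb E\int_{\mathbb C\setminus U}|u_k-u|\,\rho\,dA=O(k^{-1/2}).$$
So for small $\eta$, large $k$ and a suitable realization, we may replace $u$ by $(u_k-\eta)_+$. This equals $\frac ak\log^+|Q_0|$ for a polynomial $Q_0$ of degree $k$ with $|Q_0|<1$ on $U$.

Put $Q(w)=Q_0(w)\overline{Q_0(\bar w)}$, a real polynomial. Subadditivity of $\log^+$ under products and the symmetry $\rho(\bar w)=\rho(w)$ preserve the strict inequality. Finally, multiply $Q$ by a constant slightly below $1$ so that no critical value has modulus $1$. ∎

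## C Construction of optimal methods

**Lemma 3.** *Under Assumption 1, let $\kappa'>\kappa_\alpha(\mu)$. There exist coefficients $h_{kl}$ with all $h_{l+1,l}\ne0$, positive numbers $c_0,\dots,c_K$ with $c_K=1$, a neighborhood $U\subset\mathbb R$ of $E$, and $\epsilon_0\in(0,1)$ such that the polynomials $F_l=\sum_{k>l}(c_k/c_l)T_{kl}^2$ satisfy*
$$\sup_U\sum_{k=0}^Kc_kP_k^2<\epsilon_0,\qquad \sum_{l<K}\int F_l\,d\mu+\alpha K<\kappa'\log(1/\epsilon_0).\tag{12}$$

*Proof.*

*Step 1. Methods from polynomial bases.* Let $\phi_0,\dots,\phi_K$ be real polynomials, where $\phi_k$ has degree $k$ and $\phi_k(0)\ne0$. Set $P_k=\phi_k/\phi_k(0)$ and define the coefficients by
$$\frac{1-P_k(w)}{w}=\sum_{l<k}h_{kl}P_l(w).$$
Then $(I+wV)P(w)=\mathbf 1$, so these $P_k$ are the polynomials of Section 2, and $h_{l+1,l}\neq0$. Put $c_k=\phi_k(0)^2/\phi_K(0)^2$. By (2), the coefficient of $\phi_l$ in $D_\lambda\phi_k$ is $T_{kl}(\lambda)\phi_k(0)/\phi_l(0)$. Consequently
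$$\sum_kc_kP_k(\lambda)^2=\frac{\sum_k\phi_k(\lambda)^2}{\phi_K(0)^2},\qquad \sum_lF_l(\lambda)=\|D_\lambda\|_F^2,\tag{13}$$
where the norm is that of the matrix of $D_\lambda$ in the basis $(\phi_k)$.

The right sides of (13) are continuous in the basis, locally uniformly in $\lambda$. It therefore suffices to establish the strict inequalities (12) for these right sides with only $\phi_K(0)\ne0$. Adding small constants to the other $\phi_k$ then completes the construction.

*Step 2. Choice of basis.* Take $Q$ from Lemma 2, of degree $m$, and a compact real neighborhood $U$ of $E$ on which $|Q|<1$. For a large integer $M$, let $Z=\{w:Q(w)^M=1\}$. This set has $mM$ distinct points and is closed under conjugation. On polynomials of degree below $mM$, use the inner product $\sum_{w\in Z}f(w)\overline{g(w)}$. Gram–Schmidt gives real orthonormal polynomials $\phi_0,\dots,\phi_{mM-1}$.

The Lagrange polynomials of $Z$ form another orthonormal basis. The squared norm of evaluation at a real point $x\notin Z$ is thus
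$$\Lambda(x):=\sum_{k<mM}\phi_k(x)^2=\sum_{w\in Z}\frac{|Q(x)^M-1|^2}{M^2\,|Q'(w)|^2\,|x-w|^2}.$$
For $w$ in the compact set $\{|Q|=1\}$ and $x\in U\cup\{0\}$, both $|Q'(w)|$ and $|x-w|$ are bounded above and away from zero. With $C$ independent of $M$, we get for large $M$
$$\sup_U\Lambda\le\frac CM,\qquad \Lambda(0)\ge\frac{|Q(0)|^{2M}}{CM}.$$
Choose $K<mM$ to maximize $|\phi_K(0)|$, and discard the later polynomials. Then $\phi_K(0)^2\ge\Lambda(0)/(mM)$, and $K\ge1$ for large $M$. On $U$, the first quantity in (13) is below
$$\epsilon_0:=2C^2mM\,|Q(0)|^{-2M}.$$

*Step 3. The cost.* Let $\tau_\lambda(w)=\lambda/(\lambda-w)$ for $\lambda\in E$. On $\ell^2(Z)$ we have $D_\lambda f=\tau_\lambda f-f(\lambda)\tau_\lambda$, a diagonal operator minus an operator of rank one. Hence
$$\|D_\lambda\|_F\le\bigl(1+\Lambda(\lambda)^{1/2}\bigr)\,\|\tau_\lambda\|_{\ell^2(Z)}.$$
Restricting to degrees at most $K$ can only decrease the left side, and $D_0=0$. It follows that
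$$\int\|D_\lambda\|_F^2\,\mu(d\lambda)+\alpha K\le\bigl(1+O(M^{-1/2})\bigr)\sum_{w\in Z}\Phi(w)+\alpha mM .$$
The quantity $M^{-1}\sum_{w\in Z}\Phi(w)$ is a Riemann sum for the integral in (9). The right side therefore equals $M\bigl(J_\alpha(\log^+|Q|^2)+o(1)\bigr)$, whereas $\log(1/\epsilon_0)=M\bigl(\log|Q(0)|^2+o(1)\bigr)$. Lemma 2 now gives (12) for large $M$. ∎

*Proof of Theorem 1(ii).* Apply Lemma 3 to the spectral distribution of $G$, and choose the intensities
$$\zeta_{l,j}=[F_l(G)]_{jj}>0 .$$
Each $T_{kl}(G)$ is symmetric, so $\sum_i[T_{kl}(G)]_{ij}^2=[T_{kl}(G)^2]_{jj}$. Thus $c_{k,i}=c_k$ solves (3). By Lemma 1 and (12), the accuracy is at most $\epsilon_0$. The expected number of epochs is $\sum_l\int F_l\,d\mu$, so the cost is below $\kappa'\log(1/\epsilon_0)$.

Restarting from the output gives another method of the form (1), in which costs add and accuracy bounds multiply. Running $\lceil\log\epsilon/\log\epsilon_0\rceil$ rounds shows that $\limsup_{\epsilon\to0}\mathcal C_\alpha(A,\epsilon)/\log(1/\epsilon)\le\kappa'$. Let $\kappa'\downarrow\kappa_\alpha$ and use part (i). ∎

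## D Limiting spectra

### D.1 Proof of Theorem 2

*Step 1. Convergence of $\kappa_\alpha$.* Let $\Phi_n$ and $\rho_n$ correspond to $\mu_n$. For $Q$ from Lemma 2, eventually $|Q|<1$ at every nonzero eigenvalue, and $\Phi_n\to\Phi$ uniformly on $\{|Q|=1\}$. By (9), $\limsup\kappa_\alpha(\mu_n)\le\kappa_\alpha(\mu)$.

For the reverse inequality, take near-minimizers $u_n$ along a subsequence realizing the lower limit. Since $\rho_n\ge c(1+|w|)^{-4}$, they are bounded in $L^1_{\rm loc}$. By the sub-mean inequality they are locally uniformly bounded.

Such a sequence has a subsequence converging in $L^1_{\rm loc}$ and almost everywhere to a subharmonic $u$, with $\limsup u_n\le u$ at every point [17, Theorem 4.1.9]. Thus $u\ge0$ and $u(0)\ge1$. By (8), $\deg u\le\liminf\deg u_n$. Since $\rho_n\to\rho$ off the real axis, Fatou's lemma gives
$$\kappa_\alpha(\mu)\le J_\alpha(u)\le\liminf\kappa_\alpha(\mu_n).$$

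*Step 2. Batches of fixed size.* Compare a fixed scheme with the method (1) that has the same coefficients and intensities $B_l/n$. For multinomial counts, the conditional covariance of $\xi_l$ acquires the extra term $-r_lr_l^T/B_l$. This adds $-\sum_{l<k}B_l^{-1}\mathbb E(T_{kl}(G)r_l)_i^2$ to the right side of (4). By the proof of Lemma 1, the value of $\mathbb E\|r_K\|^2$ for the fixed scheme is smaller than that for (1) by exactly
$$\sum_{k,i}c_{k,i}\sum_{l<k}B_l^{-1}\,\mathbb E\bigl(T_{kl}(G)r_l\bigr)_i^2 .$$
The norms $\|G_n\|$ are bounded and the scheme is fixed. Induction gives $\max_{k,i}c_{k,i}=O(1)$ and $\mathbb E\|r_l\|^2=O(\|r_0\|^2)$. The two accuracies therefore differ by $O(1/n)$. The lower bound now follows from Theorem 1(i) and Step 1.

*Step 3. Attainment.* Apply Lemma 3 to $\mu$. Choose $\zeta_l>\int F_l\,d\mu$ so that $\sum_l\zeta_l+\alpha K\le\kappa'\log(1/\epsilon_0)$ still holds. By (6), for large $n$ we have $[F_l(G_n)]_{jj}\le\zeta_l$ for all $l$ and $j$. Backward induction in (3) gives $c_{l,j}\le c_l$. All nonzero eigenvalues eventually lie in $U$, so Lemma 1, (12) and Step 2 yield $\epsilon_\infty\le\epsilon_0$. ∎

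### D.2 Proof of (7)

Let $\alpha>0$, and let $u$ be admissible in (5) with $J_\alpha(u)<\infty$. By Step 1 of Lemma 2, $u=0$ on $E$. The maximum principle and (8) give $u\le(\deg u)\,g_E$. Evaluating at $0$ shows that $\kappa_\alpha\ge\alpha/(2g_E(0))$.

Conversely, $(g_E-\eta)_+/(g_E(0)-\eta)$ is admissible for small $\eta>0$. It has finite integral against $\rho$ and degree $1/(g_E(0)-\eta)$. Let $\alpha\to\infty$ and then $\eta\to0$. ∎

### D.3 Proof of Theorem 3

*Step 1. The hypotheses.* By the Marchenko–Pastur and Bai–Yin theorems [18], almost surely $\mu_n$ converges to a limit $\mu$, and the extreme nonzero eigenvalues converge to the endpoints of $E=[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2]$. The measure $\lambda\,\mu(d\lambda)$ is the semicircle law on $E$, so Assumption 1 holds. Condition (6) follows from the orthogonal invariance of $G_n$ and concentration of measure on the sphere.

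*Step 2. A coordinate in which $\rho\,dA$ is radial.* Parametrize $(\mathbb C\cup\{\infty\})\setminus E$ by $w=1+\beta+\sqrt\beta\,(q+1/q)$ with $|q|<1$, and put $\sigma=\min(\sqrt\beta,1/\sqrt\beta)$. The Stieltjes transform of the semicircle law is $q/\sqrt\beta$, so
$$S(w):=\int_E\frac{\lambda^2}{w-\lambda}\,\mu(d\lambda)=\frac{wq}{\sqrt\beta}-1=(\sigma+\sigma^{-1})q+q^2 .$$
Therefore
$$\Phi=-\frac{S(w)-S(\bar w)}{w-\bar w}=\frac{|q|^2}{1-|q|^2}\cdot\frac{\sigma+\sigma^{-1}+2\operatorname{Re}q}{\sqrt\beta}.$$
Set $z=(q+\sigma)/(1+\sigma q)$. Then $w=0$ corresponds to $z=0$, and $w=\infty$ to $z=\sigma$. We use the identities
$$\sigma+\sigma^{-1}+2\operatorname{Re}q=\frac{|1+\sigma q|^2}{\sigma}+\sigma(1-|q|^2),\qquad 1-|z|^2=\frac{(1-\sigma^2)(1-|q|^2)}{|1+\sigma q|^2}.$$
They show that $\Phi$ differs by a harmonic function from $c_\beta/(1-|z|^2)$, where $c_\beta=(1-\sigma^2)/(\sigma\sqrt\beta)$. Hence $\rho\,dA$ is rotationally invariant in $z$, and the disc $\Omega_R=\{|z|<R\}$ has mass
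$$t(R)=\frac{c_\beta R^2}{(1-R^2)^2},\qquad t(\sigma)=\frac1{|1-\beta|}.$$
These discs are the mean value domains of $\rho\,dA$ about the origin, that is, its Hele-Shaw flow in the sense of [19].

*Step 3. Test functions.* For $\sigma<R<1$, let
$$g_R=\log\Bigl|\frac{R^2-\sigma z}{R(z-\sigma)}\Bigr|\quad\text{on }\Omega_R,\qquad g_R=0\quad\text{elsewhere}.$$
As a function of $w$, it is nonnegative and subharmonic of degree $1$. Its mean on $|z|=s<R$ is $\log(R/\max(s,\sigma))$. Integration by parts gives
$$\zeta(R):=2\int g_R\,\rho\,dA=\int_\sigma^R\frac{2t(s)}s\,ds=\frac{R^2-\sigma^2}{\sigma\sqrt\beta\,(1-R^2)} .$$
This ranges over $(0,\infty)$. Solving for $R$ gives
$$2g_R(0)=\log\frac{R^2}{\sigma^2}=\Bigl|\log\frac{1+\beta\zeta}{1+\zeta}\Bigr|.$$
Since $J_\alpha(g_R/g_R(0))=(\zeta+\alpha)/(2g_R(0))$, the number $\kappa_\alpha$ is at most the stated infimum.

*Step 4. Optimality.* Let $u$ be admissible in (5). If $\alpha=0$, the sub-mean inequality on $\Omega_\sigma$ gives $J_0(u)\ge t(\sigma)=1/|1-\beta|$. This matches the limit $\zeta\to0$ in Step 3.

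If $\alpha>0$, choose $R\in(\sigma,1)$ with
$$\alpha=2g_R(0)\,t(R)-\zeta(R).$$
This is possible because the right side is continuous, tends to $0$ as $R\downarrow\sigma$, and tends to infinity as $R\uparrow1$. We may assume $a=\deg u<\infty$. By (8), $u-ag_R$ is bounded above near $z=\sigma$, so it extends subharmonically to $\Omega_R$. The sub-mean inequality gives
$$\int u\rho\,dA\ \ge\ t(R)\bigl(1-ag_R(0)\bigr)+\frac{a\,\zeta(R)}2=t(R)-\frac{\alpha a}2 .$$
Thus $J_\alpha(u)\ge t(R)=(\zeta(R)+\alpha)/(2g_R(0))$, which is one of the values attained in Step 3.

Finally, $2g_E(0)=2\log(1/\sigma)=|\log\beta|$, and so $\operatorname{ICR}_*=\log\beta/(\beta-1)$. ∎
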